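# Short proofs of the facet conditions for a constrained quadratic 0-1 polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convex hull $QP_{n,k}$ of the vertices of the Boolean quadric polytope that satisfy $\sum_i x_i=k$, where $2\le k\le n-2$. A. Faye and Q. Trinh gave conditions under which the clique, cut, generalized cut and hypermetric inequalities induce facets of $QP_{n,k}$. We derive these results from one short argument. An exchange shows that every equation of the face is symmetric in the variables that play the same role, so that only a polynomial of degree two in a few cardinalities has to be determined. Two dimension counts give necessity. The hypotheses are the original ones. In the stated parameter ranges, the conditions are necessary and sufficient for the first three families, and sufficient for the fourth.

**Key words:** Boolean quadric polytope, cardinality constraint, facet, symmetry.

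## 1. Introduction and notations.

Let a quadratic function of $n$ binary variables be minimized under the constraint $\sum_i x_i=k$. Graph bipartition and the search for a lightest clique of given size have this form. Replacing each product $x_ix_j$ by a variable $y_{ij}$ turns the problem into a linear program over

$$QP_{n,k}=\mathrm{Conv}\Big\{(x,y):\ x\in\{0,1\}^n,\ \sum_i x_i=k,\ y_{ij}=x_ix_j\ \ (i<j)\Big\}.$$

Without the constraint one obtains the Boolean quadric polytope of M. Padberg [13], who studied its clique, cut and generalized cut facets. Larger families appear in E. Boros and P.L. Hammer [4] and N. Boissin [3]. The constraint $\sum_i x_i\le k$ is treated by K. Park et al. [14] and A. Mehrotra [11].

For the equality constraint, the main result of A. Faye and Q. Trinh [5] (see also [6]) consists of facet conditions for four families of inequalities. Their proofs, the only ones we know, compute the coefficients and multipliers of an arbitrary equation of the face, family by family. For necessity they exhibit a larger face in each excluded case.

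We prove the same four statements, under the same hypotheses, without computing any multiplier or listing larger faces. For the cut inequality, which is the longest case in [5], the main conditions turn out to say that a staircase in the plane has at least five points. These five points determine a conic.

The ingredients have antecedents. Comparing two vertices that differ by an exchange is standard and is used throughout [5]. Writing a symmetric function as a polynomial in cardinalities goes back to M. Minsky and S. Papert [12]. The closest method is that of M. Laurent and S. Poljak [10], who group equal coefficients and use the resulting root patterns to study gap inequalities for the cut polytope. A. Bhardwaj et al. [1, Theorem 3.2] use such patterns to compute the span of the sign vectors in a subspace. Our contribution is the short derivation for $QP_{n,k}$, which relies on no result of these papers.

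We use the following notations.

- $N=\{1,\dots,n\}$, and $2\le k\le n-2$ throughout.
- A vertex of $QP_{n,k}$ is identified with the $k$-subset $X=\{i:x_i=1\}$ of $N$. We write $U+i$ for $U\cup\{i\}$.
- $c(U)=\sum_{h\in U}c_h$ for a vector $c$ and a set $U$.
- $y_{ji}=y_{ij}$, $\ y(S)=\sum_{\{i,j\}\subseteq S}y_{ij}$, and $y(S:T)=\sum_{i\in S,\,j\in T}y_{ij}$ for disjoint $S,T$.
- A *quadratic function* is a function on the $k$-subsets of $N$ given by a polynomial in $x$ of degree at most two. Equivalently, it is the restriction to the vertices of an affine function of $(x,y)$.

Section 2 recalls the facet test. Section 3 gives the affine hull of $QP_{n,k}$ and two lemmas, one for sufficiency and one for necessity. Section 4 applies them to the four families, with the numbering of the propositions of [5].

## 2. A general result of polyhedral theory.

Let $F$ be a face of a polytope $P$. The affine functions on the affine hull of $P$ are determined by their values at the vertices. Those which vanish on $F$ form a space of dimension $\dim P-\dim F$, where $\dim\emptyset=-1$.

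Now let $q$ be a non-negative quadratic function. Its linearization gives a valid inequality $-q\le0$ for $QP_{n,k}$. Call a $k$-set $X$ *tight* if $q(X)=0$, and let

$$W=\{\text{quadratic functions vanishing on all tight sets}\}.$$

The inequality induces a facet if and only if $\dim W=1$, that is, if and only if $q\neq0$ and every element of $W$ is a multiple of $q$.

## 3. Some properties of $QP_{n,k}$.

### 3.1. Edge weights and the affine hull.

**Lemma.3.1.** *Let $M$ be a finite set, $c\in\mathbb R^M$ and $1\le m\le|M|-1$. If $c(U)=0$ for all $m$-subsets $U$ of $M$, then $c=0$.*

**Proof.** Two sets that differ by the exchange of $u$ and $v$ give $c_u=c_v$. So $c$ is constant, and the constant is zero since $m\ge1$. ∎

**Proposition.3.1.** *Every quadratic function can be written in exactly one way as*

$$f(X)=\sum_{\{i,j\}\subseteq X}a_{ij}\qquad(a_{ij}=a_{ji}).$$

*The polytope $QP_{n,k}$ has dimension $\binom n2-1$, and its affine hull is defined by*

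$$x(N)=k,\qquad \sum_{j\ne i}y_{ij}=(k-1)x_i\quad(i\in N).$$

**Proof.** These equations hold at every vertex. They express each $x_i$, and then the constant $1$, as a linear form in $y$. Hence the weights $a_{ij}$ exist.

For $i\ne j$ and any $(k-1)$-subset $U$ of $N-\{i,j\}$, we have

$$f(U+i)-f(U+j)=c(U),\qquad\text{where } c_h=a_{ih}-a_{jh}\quad(h\ne i,j).\tag{1}$$

If $f=0$, Lemma 3.1 gives $c=0$ for all $i,j$. Then all the weights are equal, and so they are zero. This proves uniqueness.

The quadratic functions thus form a space of dimension $\binom n2$, which gives the dimension of $QP_{n,k}$. Finally, modulo the stated equations, any affine function is a linear form in $y$. If it vanishes on $QP_{n,k}$, this form is zero by uniqueness. ∎

The affine hull was obtained in [5] from a theorem of [2]. The uniqueness of the weights is a case of the classical rank theorem for inclusion matrices [8, 9].

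We say that $i$ and $j$ are *twins* for $f$ if the vector $c$ in (1) is zero. By Lemma 3.1, this holds if and only if $f$ is invariant under the transposition of $i$ and $j$.

### 3.2. Blocks and types.

All the inequalities of Section 4 come from

$$q=\tfrac12L(L-1),\qquad L=b_0+\sum_{i\in N}b_ix_i,$$

where the $b_i$ are integers. Then $q\ge0$, and the tight sets are those on which $L\in\{0,1\}$.

**Remark.3.1.** Suppose that $u,v,u',v'$ are distinct elements of $N$ with $b_ub_v\ne0$ and $b_{u'}=b_{v'}=0$. For a $(k-2)$-set $V$ avoiding them,

$$q(V+u+v)-q(V+u+v')-q(V+u'+v)+q(V+u'+v')=b_ub_v .$$

Hence $q\ne0$. Such elements exist under the hypotheses of each sufficiency proof below, so it will be enough to show that every $f\in W$ is a multiple of $q$.

Partition $N$ into non-empty *blocks* on each of which $b_i$ is constant. The *type* of a $k$-set $X$ is the list of the numbers $p_B=|X\cap B|$, where $B$ runs over the blocks. A *tight type* is the type of a tight set; all sets of that type are then tight. A type *splits* $B$ if $0<p_B<|B|$.

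A quadratic function is *symmetric* if any two elements of the same block are twins. For example, $q$ is symmetric. Symmetry means that $a_{ij}$ depends only on the blocks of $i$ and $j$, that is,

$$f=\sum_{|B|\ge2}a_{BB}\binom{p_B}{2}+\sum_{\{A,B\},\,A\ne B}a_{AB}\,p_Ap_B.\tag{2}$$

So a symmetric function is a polynomial of degree at most two in the type. By Proposition 3.1, the symmetric functions form a space whose dimension $d$ is the number of terms in (2).

The first lemma serves to prove symmetry.

**Lemma.3.2.** *Let $f\in W$, let $i\ne j$ belong to a block $B$, and let $c$ be given by (1).*

*(a) If $U\subseteq N-\{i,j\}$ and $U+i$ is tight, then $c(U)=0$. In particular, if $c$ is constant and some tight type splits $B$, then $i$ and $j$ are twins.*

*(b) Suppose that two tight types split $B$, and that the second comes from the first by moving one element from a block $A$ to another block $A'$. Then $c$ is constant on $(A\cup A')-\{i,j\}$.*

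**Proof.** (a) The set $U+j$ has the type of $U+i$, so (1) gives $c(U)=0$. A tight type that splits $B$ provides such a set $U$, and $|U|=k-1\ge1$.

(b) If $A=B$, the first type has $2\le p_B\le|B|-1$. If $A'=B$, it has $1\le p_B\le|B|-2$. Thus in all cases $A-\{i,j\}$ and $A'-\{i,j\}$ are non-empty. Moreover, for any $u$ in the former and $v$ in the latter, some set $U+i$ of the first type contains $u$ and avoids $j$ and $v$. Exchanging $u$ for $v$ gives a set of the second type. Applying (a) to both sets gives $c_u=c_v$. ∎

The second lemma gives all the necessary conditions.

**Lemma.3.3.** *Suppose that $-q\le0$ induces a facet of $QP_{n,k}$.*

*(a) There are at least $d-1$ tight types.*

*(b) Let $i\ne j$ belong to a block $B$. The number of tight types that split $B$ is at least the number of blocks that meet $N-\{i,j\}$.*

**Proof.** (a) A symmetric function belongs to $W$ as soon as it satisfies one linear equation per tight type, and $\dim W=1$.

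(b) Consider the vectors $c$ indexed by $N-\{i,j\}$ that are constant on each block. Require $c(U)=0$ whenever $U\subseteq N-\{i,j\}$ and $U+i$ is tight. This amounts to one homogeneous linear equation per tight type that splits $B$. If (b) fails, there is a solution $c\neq0$. The function

$$(x_i-x_j)\sum_{h\ne i,j}c_hx_h$$

then belongs to $W$. Its weights satisfy $a_{ih}-a_{jh}=2c_h$, so it is not symmetric. Hence it is not a multiple of $q$, a contradiction. ∎

## 4. Four families of facets of $QP_{n,k}$.

In each family, $R$ is the set of the elements $i\in N$ with $b_i=0$. The letters $s,t,r$ denote $x(S),x(T),x(R)$.

### 4.1. The clique inequalities.

The choice $L=s-\alpha$ gives the clique inequality

$$\alpha\,x(S)-y(S)-\tfrac12\alpha(\alpha+1)\le0 .$$

**Proposition.4.1.1.** *Let $S\subset N$ with $2\le|S|\le n-3$, and let $R=N-S$. Let $\alpha$ be an integer, with $\alpha\in\{0,1\}$ if $|S|=2$ and $1\le\alpha\le|S|-2$ if $|S|\ge3$. For $2\le k\le n-2$, the clique inequality induces a facet of $QP_{n,k}$ if and only if*

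$$\alpha+2\le k\le|R|+\alpha-1 .$$

The blocks are $S$ and $R$. The only possible tight types are $(s,r)=(\alpha,k-\alpha)$ and $(\alpha+1,k-\alpha-1)$. The condition on $k$ says exactly that both exist and split $R$.

**Proof: sufficiency.** Let $f\in W$. By Lemma 3.2, any two elements of $R$ are twins. The same holds for $S$ if $|S|\ge3$, because both types then split $S$. If $S=\{i,j\}$, then $U+i$ is tight for every $(k-1)$-subset $U$ of $R$, so $i$ and $j$ are twins by Lemmas 3.2(a) and 3.1.

Thus $f$ is symmetric. Since $r=k-s$, it is a polynomial in $s$ of degree at most two. It vanishes at $\alpha$ and $\alpha+1$, so it is a multiple of $q$. ∎

**Proof: necessity.** As $|R|\ge3$, Lemma 3.3(b) requires two tight types that split $R$. ∎

### 4.2. The cut inequalities.

The choice $L=t-s$ gives the cut inequality

$$-x(S)-y(S)+y(S:T)-y(T)\le0 .$$

**Proposition.4.2.1.** *Let $S,T$ be disjoint non-empty subsets of $N$, let $R=N-(S\cup T)$, and let $3\le k\le n-3$. The cut inequality induces a facet of $QP_{n,k}$ if and only if*

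$$\begin{cases}
|T|=1\ \Rightarrow\ |S|=1 & [C1]\\
|S|\ge2\ \Rightarrow\ k\ge4 & [C2]\\
|R|<k\ \Rightarrow\ |S|\ge2+\lfloor (k-|R|)/2\rfloor & [C3]\\
|R|\le k\ \Rightarrow\ |T|\ge2+\lceil (k-|R|)/2\rceil & [C4]\\
|R|\ge4. & [C5]
\end{cases}$$

The blocks are $S$, $T$ and, if it is non-empty, $R$. The tight types $(s,t,r)$ form the staircase

$$\pi_m=\big(\lfloor m/2\rfloor,\ \lceil m/2\rceil,\ k-m\big),\qquad \max(0,\,k-|R|)\le m\le\min(k,\ 2|S|+1,\ 2|T|).\tag{3}$$

Its steps move one element out of $R$, alternately to $T$ and to $S$. Let $\nu$ be the number of tight types. We claim that [C1]–[C5] hold if and only if one of the following does:

- **(I)** $|S|\ge2$ and $\nu\ge5$;
- **(II)** $|S|=1$ and $|R|\ge\max(k,4)$.

Indeed, $\nu\ge5$ means that each upper bound in (3) exceeds each lower bound by at least $4$. For $|S|\ge2$ this reads

$$2|T|\ge4,\quad k\ge4,\quad 2|S|+1\ge k-|R|+4,\quad 2|T|\ge k-|R|+4,\quad |R|\ge4,$$

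which is [C1]–[C5]. For $|S|=1$, conditions [C1] and [C2] hold, and [C3] says that $|R|\ge k$. Then [C4] follows, because $|R|=k$ gives $|T|=n-k-1\ge2$.

**Proof: sufficiency.** In case (I), fix five consecutive tight types. In case (II), the types $\pi_0,\pi_1,\pi_2$ are tight, and so is $\pi_3$ if $|T|\ge2$. Let $f\in W$.

*The function $f$ is symmetric.* Let $i\ne j$ belong to a block $B$. Suppose first that three consecutive tight types split $B$. By Lemma 3.2(b), $c$ is constant on $(R\cup S)-\{i,j\}$ and on $(R\cup T)-\{i,j\}$. These sets meet because $|R|\ge4$, so $i$ and $j$ are twins by Lemma 3.2(a).

For $B=R$, three such types exist. In case (I), take the middle three. In case (II), take $\pi_0,\pi_1,\pi_2$ if $|R|>k$. If $|R|=k$, then $k\ge4$ and $|T|\ge2$; take $\pi_1,\pi_2,\pi_3$.

For $B=S$ or $B=T$, with $|B|\ge2$, there are in both cases four consecutive tight types on which $p_B$ takes values of the form $w,\ w+1,\ w+1,\ w+2$. The middle two split $B$. If $|B|\ge3$, so does the first or the last, and we again have three. If $B=\{i,j\}$, the middle two differ by a move between the other two blocks. These blocks cover $N-\{i,j\}$, so Lemma 3.2 applies directly.

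*The function $f$ is a multiple of $q$.* By symmetry and $r=k-s-t$, we have $f=P(s,t)$ for a polynomial $P$ of degree at most two. In case (I), $P$ vanishes at five consecutive points of the staircase $(\lfloor m/2\rfloor,\lceil m/2\rceil)$.

We can arrange the same in case (II) without changing $f$. If $|T|=1$, add a multiple of $t(t-1)$ to obtain $P(1,2)=0$. Then, since $|S|=1$, add a multiple of $s(s-1)$ to obtain $P(2,2)=0$. Neither operation affects the earlier zeros.

Three of the five points lie on one of the parallel lines $L=0$ and $L=1$, and two lie on the other. So $P$ is divisible by the equation of the first line. The quotient is affine and vanishes at two points of the second line. Hence $P$ is a multiple of $L(L-1)$. ∎

**Proof: necessity.** A tight type is determined by $r$, so $\nu\le|R|+1$.

If $|R|\le1$, then $S$ or $T$ has at least three elements, because $n\ge6$. Lemma 3.3(b) for that block gives $\nu\ge|R|+2$, which is impossible. If $|R|\in\{2,3\}$, Lemma 3.3(b) requires $|R|$ tight types that split $R$, but at most $|R|-1$ do. Hence $|R|\ge4$.

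Now $d$ equals $4$ plus the number of sets among $S,T$ with at least two elements, and $\nu\ge d-1$ by Lemma 3.3(a).

If $|S|\ge2$, then $\nu\ge4$, which forces $|T|\ge2$ by (3). So $d=6$ and $\nu\ge5$, which is (I).

If $|S|=1$ and $|R|<k$, then $|T|\ge n-k\ge3$, so $\nu\ge4$. But (3) confines $m$ to $\{1,2,3\}$. Hence $|S|=1$ implies (II). ∎

### 4.3. The generalized cut inequalities.

Let $\delta=|T|-|S|$. The choice $L=\delta+s-t$ gives the generalized cut inequality

$$-\delta\,x(S)+(\delta-1)\,x(T)-y(S)+y(S:T)-y(T)-\tfrac12\delta(\delta-1)\le0 .$$

**Proposition.4.3.1.** *Let $S,T,R,k$ be as in Proposition 4.2.1. The generalized cut inequality induces a facet of $QP_{n,n-k}$ if and only if [C1]–[C5] hold.*

**Proof.** The substitution $x_i\mapsto1-x_i$ $(i\in N)$ exchanges $k$-sets with $(n-k)$-sets and preserves degrees. It turns $t-s$ into $\delta+s-t$. The spaces $W$ of the two inequalities are therefore isomorphic, and Proposition 4.2.1 applies. ∎

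### 4.4. The hypermetric inequalities.

The choice $L=s-\sum_{u\in T}\alpha_ux_u$ gives the hypermetric inequality

$$-\sum_{u\in T}\tfrac12\alpha_u(\alpha_u+1)x_u-\sum_{\{u,v\}\subseteq T}\alpha_u\alpha_vy_{uv}+\sum_{u\in T,\ i\in S}\alpha_uy_{ui}-y(S)\le0 .$$

**Proposition.4.4.1.** *Let $S,T$ be disjoint non-empty subsets of $N$, and let $R=N-(S\cup T)$. Let the integers $\alpha_u$ $(u\in T)$ satisfy*

$$\begin{cases}
1\le\alpha_u\le|S|-2 & (u\in T)\\
\alpha_u+3\le k\le|R| & (u\in T)\\
\alpha_u+\alpha_v\le\min(|S|,\,k-2) & (u,v\in T,\ u\ne v).
\end{cases}$$

*Then the hypermetric inequality induces a facet of $QP_{n,k}$.*

**Proof.** The blocks are $S$, $R$ and the singletons of $T$. Denote a type by $(X\cap T,\,s)$; this determines $r$. By the hypotheses, the types

$$(\emptyset,0),\quad(\emptyset,1),\quad(\{u\},\alpha_u),\quad(\{u\},\alpha_u+1),\quad(\{u,v\},\alpha_u+\alpha_v)$$

exist and are tight, for all $u\in T$ and all $v\in T-\{u\}$. The second, third and fourth split both $S$ and $R$.

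Let $f\in W$, and let $i\ne j$ be both in $S$ or both in $R$. By Lemma 3.2(b), the third and fourth types make $c$ constant on $(S\cup R)-\{i,j\}$. By Lemma 3.2(a), the second type shows that this constant is zero, and the third then gives $c_u=0$ for each $u\in T$. So $f$ is symmetric.

After eliminating $r$, the function $f$ is a polynomial of degree at most two in $s$ and $x_T=(x_u)_{u\in T}$. Subtract a multiple of $q$ to remove the term in $s^2$. What remains is an element of $W$ of the form

$$s\,g(x_T)+h(x_T),$$

with $g$ affine and $h$ multilinear of degree at most two. When $x_T$ is zero or a unit vector, this expression vanishes for two values of $s$, so $g$ and $h$ both vanish there. Hence $g=0$ and $h=\sum_{\{u,v\}\subseteq T}h_{uv}x_ux_v$. The fifth type gives $h_{uv}=0$. Thus $f$ is a multiple of $q$. ∎

## 5. Conclusion.

The facet conditions of [5] for the four families follow from identity (1) and the symmetry of the inequalities. Once the equations of the face are known to be symmetric, two points determine them for a clique inequality and five points for a cut inequality. Lemmas 3.2 and 3.3 hold for every inequality $L(L-1)\ge0$ with integer coefficients, so they may also help with other members of this class, such as the hypermetric inequalities of [7] outside the range of Proposition 4.4.1.
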